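# Limits of Estimating Huber-Strassen Functionals from Set-Valued Data, Finite Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a belief measure on $n$ outcomes be known through $N$ independent draws of its focal set. Applied to the empirical measure, the algorithm for least favorable pairs estimates the maximum entropy, and the minimax error against the uniform hypothesis, to any fixed accuracy from $O(n)$ draws. For probability measures, better estimators need only $O(n/\ln n)$ draws. We prove that this saving is lost for belief measures. If focal sets may have any size, then for every $a>0$ there is a fixed accuracy that requires $n/(\ln n)^a$ draws for all large $n$. For the maximum entropy and $n\le N\le n^2/\ln^2 n$, the empirical estimate is minimax optimal up to a factor $O((\ln\ln n)^{15})$, even if focal sets have at most two elements.

**Keywords.** Belief measures, least favorable pairs, maximum entropy, random sets, minimax lower bounds.

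## 1 Introduction

Huber and Strassen [7] proved in 1973 that a test between two hypotheses given by 2-alternating capacities is governed by a least favorable pair of probability measures. For finite spaces, Bronevich [3] described all such pairs and gave an algorithm for their likelihood ratio and for the functionals they minimize. He also showed that when one hypothesis is uniform, this algorithm becomes the maximum entropy procedure of Abellán and Moral [1]. The computation of the maximum entropy is studied further in [14]. These algorithms take the capacity as given. A belief measure, however, often comes from set-valued observations [5], and then the algorithm is run on empirical frequencies. We ask how much better any other use of the data could be.

For precise observations the answer is known. Both the entropy and the total variation distance to the uniform distribution can be estimated to any small fixed accuracy from $\Theta(n/\ln n)$ observations [8,12,13], while the empirical estimates need order $n$. For $N\ge n$, the minimax root mean square error for the entropy has order $n/(N\ln n)+\ln n/\sqrt N$ [9,15], whereas the empirical entropy can have bias of order $n/N$. As far as we know, the best lower bounds for belief measures are those inherited from this special case.

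We prove two stronger bounds, valid for all large $n$.

1) If focal sets may have any size, then a small fixed accuracy $\varepsilon$ requires $n/(\ln n)^{O(\varepsilon)}$ observations for the minimax error and $n/(\ln n)^{O(\sqrt\varepsilon)}$ for the maximum entropy (Theorem 1).

2) If focal sets have at most two elements and $N\ge n$, then every estimator of the maximum entropy has worst-case error $\Omega\big(n/(N(\ln\ln n)^{15})\big)$ (Theorem 2).

The proofs combine several known ideas. Moment matching comes from [9,12,15]. A layered instance with misleading connections was used by Behnezhad, Roghani and Rubinstein [2] against local algorithms for matchings. The relation between tree counts and successive refinement of vertex classes is from [4,6], and hiding classes by equalizing degrees is familiar from block models [10]. Our observer sees nearly $n$ neighborhoods at once, so making each of them only slightly informative is not enough. The new step is a chain of $r$ moment matchings of order $d$ that makes the statistics of all trees of size below $d^{r-1}$ exactly equal.

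## 2 Technical preliminaries

Let $|X|=n$, and let $U$ be the uniform distribution on $X$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $n$ exceeds a sufficiently large absolute constant.

A random nonempty set $E\subseteq X$ defines the *belief measure* $\mu(A)=\Pr(E\subseteq A)$. The possible values of $E$ are its *focal sets*. This measure is 2-monotone, and its dual is $\mu^d(A)=1-\mu(A^c)$. The set $core(\mu)$ of probability measures $P\ge\mu$ consists exactly of the laws of outcomes selected from $E$ by randomized rules [5]. We consider

$$q_\mu(t)=\min_{A\subseteq X}\{(1-t)U(A)+t\mu^d(A^c)\},\qquad \overline S(\mu)=\max_{P\in core(\mu)}S(P),$$

where $S$ is the Shannon entropy with natural logarithms. If $(U,P)$ is a least favorable pair, then $q_\mu(t)$ is its Bayes error and $\overline S(\mu)=S(P)$ [3]. Note that

$$q_\mu(1/2)=\tfrac12(1-\Delta(\mu)),\qquad \Delta(\mu)=\max_A\{\mu(A)-U(A)\}.$$

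An *estimator* is a possibly randomized function of $N$ independent copies of $E$.

Call $\mu$ *flat* if its core contains some $P\le\exp(n^{-1/4})U$, and *$g$-separated* if $\Delta(\mu)\ge g$. We have $\Delta(\mu)\le d_{TV}(P,U)$ for every $P\in core(\mu)$, and $\ln n-S(P)=D_{KL}(P,U)$. Using also Pinsker's inequality, we get

$$\begin{aligned}&\Delta(\mu)\le n^{-1/4},\quad \overline S(\mu)\ge\ln n-n^{-1/4}&&\text{if $\mu$ is flat},\\ &\overline S(\mu)\le\ln n-2g^2&&\text{if $\mu$ is $g$-separated}.\end{aligned}\tag{1}$$

Two priors on belief measures are *$N$-close* if the resulting laws of $N$ observations are within $1/10$ in total variation. Our aim is to construct $N$-close priors on flat and on separated measures.

## 3 Belief measures that a sample cannot distinguish

We first build two small weighted systems, and then use them as templates for belief measures.

Fix integers $r,d\ge2$ and put

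$$M=800r^2d^2,\qquad \eta=4d^2/M=1/(200r^2).$$

Elements of $I=\{0,\dots,2r\}$ are called *classes*, and $e_i$ is the unit vector of class $i$. Let $J=\{r+1,\dots,2r\}$. Define a probability vector $u$ on $I$ by $u(0)=1/(16r+1)$ and $u(i)=8/(16r+1)$ for $i\ge1$.

A *system* $\Sigma$ is a finite family of *types* $\tau$. Each type has a weight $w_\tau>0$ and a probability vector $p_\tau$ on $I$, and $\sum_\tau w_\tau=1$.

Let $T$ be a bipartite tree with *class vertices* $v$ and *type vertices* $a$, in which some class vertices are marked. Put

$$\hom(T,\Sigma)=\sum\ \prod_a w_{\tau(a)}\prod_{av\in T}p_{\tau(a)}(i(v)).$$

The sum is over all assignments of types $\tau(a)$ and classes $i(v)$ such that $i(v)=0$ exactly at the marked vertices.

**Lemma 1.** *There are finitely supported measures $\rho_+,\rho_-$ on $(0,1/2]$, each of mass at most $\eta$, such that*

$$\nu_0=\rho_+,\qquad \nu_1=\delta_{1/M}+\rho_-$$

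*give the same integral to every polynomial $f$ with $\deg f<d$ and $f(0)=0$.*

**Proof.** Markov's inequality for polynomials on $[0,1/2]$ states that $\max|f'|\le4d^2\max|f|$. Hence the functional $f\mapsto f(1/M)$ has norm at most $\eta$ on our space of polynomials. The dual unit ball of this finite-dimensional space is the convex hull of the point evaluations and their negatives. So the functional is represented by a finitely supported signed measure of total variation at most $\eta$. Drop its atom at $0$, and let $\rho_\pm$ be its positive and negative parts. ∎

**Proposition 1.** *There are systems $\Sigma_0,\Sigma_1$ with the following properties.*

1) *In each system, $\sum_\tau w_\tau p_\tau(i)$ is the same for all $i\ge1$.*

2) *$\hom(T,\Sigma_0)=\hom(T,\Sigma_1)$ whenever $T$ has fewer than $d^{r-1}$ type vertices.*

3) *In $\Sigma_0$, the types supported in $J$ have total weight $\beta\ge u(J)+1/(50r)$.*

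4) *For each $j<2r$, the system $\Sigma_1$ has a type, called a link, with vector $(1-1/M)e_{j+1}+e_j/M$. There are $a_j\in[1/M,1/2]$ such that $\sum_\tau w_\tau p^*_\tau=u$, where $p^*_\tau=(1-a_j)e_{j+1}+a_je_j$ for the $j$-th link and $p^*_\tau=p_\tau$ for all other types.*

**Proof.** To define $\Sigma_b$, attach a measure $\nu_{ij}$ to each pair of classes $i>j$:

- $\nu_{ij}=\nu_0$ if $i>j+1$;
- $\nu_{j+1,j}=\nu_1$ if $j\ne r$;
- $\nu_{r+1,r}=\nu_b$.

Each atom $z$ of $\nu_{ij}$ gives a type with vector $(1-z)e_i+ze_j$ and unnormalized weight $\omega=\nu_{ij}(\{z\})/(1-z)$. The summand $\delta_{1/M}$ of $\nu_1$ is always treated as a separate atom, and its type is the link.

1) The links contribute at most $1+1/(M-1)$ to any coordinate of $\sum\omega_\tau p_\tau$. The other types contribute at most $2r\eta$, so the total is below $2$. For every $i\ge1$, add a type with vector $e_i$ and weight in $[1,3]$ that brings coordinate $i$ to exactly $3$.

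Coordinate $0$ has the same value $\theta$ in both systems, and $\theta\le1/(M-1)+2r\eta\le1/100$. The total weight is $W=6r+\theta\le7r$. Put $w_\tau=\omega_\tau/W$.

2) Root $T$ at a class vertex. (If there is none, the claim is trivial.) We attach a function on $I$ to every vertex, starting from the leaves. At a class vertex, take the product of the children's functions and the indicator of the permitted classes. At a type vertex whose children have functions $h_1,\dots,h_m$, take

$$g(i)=\sum_\tau w_\tau p_\tau(i)\prod_{k=1}^m\langle p_\tau,h_k\rangle.\tag{2}$$

Then $\hom(T,\Sigma)$ is the sum of the values of the root's function.

Define the *level* of a function as the least $\ell\ge0$ such that it is constant on $\{i:i>\ell\}$. Both indicators have level $0$, so a class vertex does not raise the level above that of its children.

At a type vertex, let $\ell$ be the largest level among the children, with $\ell=0$ if there are none. Let $c_k$ be the value of $h_k$ above $\ell$. For $i>\ell$, formula (2) becomes

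$$Wg(i)=3\prod_kc_k+\sum_{j\le\ell}\int f_j\,d\nu_{ij},\qquad f_j(z)=\prod_k\big(c_k+z(h_k(j)-c_k)\big)-\prod_kc_k .$$

All the measures here equal $\nu_0$, except possibly $\nu_{\ell+1,\ell}$. Thus $g$ has level at most $\ell+1$. Since $f_\ell(0)=0$, Lemma 1 shows that the level can be $\ell+1$ only if $\deg f_\ell\ge d$. For $\ell\ge1$, this requires at least $d$ children of level $\ell$. By induction on the subtree, a function of level $\ell\ge1$ can arise only from a subtree with at least $d^{\ell-1}$ type vertices.

Hence, if $T$ has fewer than $d^{r-1}$ type vertices, all its functions are constant on $\{r,\dots,2r\}$. The two systems differ only in types supported in $\{r,r+1\}$. The product in (2) has one common value on all these types, and their contribution to $\sum w_\tau p_\tau$ is the same in both systems. A second induction shows that the two systems produce the same function at every vertex.

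3) For $i\ge1$ put

$$s=3-Wu(i)=\frac{3-8\theta}{16r+1}.$$

Then $rs\ge1/6$ and $2rs\le3/8$. In $\Sigma_0$, the types not supported in $J$ contribute at most $r(r+1)\eta\le1/100$ to $\sum\omega_\tau p_\tau(J)=3r$. Hence $W\beta\ge3r-1/100$, whereas $Wu(J)=3r-rs$. Subtracting and dividing by $W\le7r$ gives the claim.

4) Within the $j$-th link, move the unnormalized mass $(2r-j)s$ from coordinate $j+1$ to coordinate $j$. The link has unnormalized weight at least $1$, so $1/M\le a_j\le1/M+3/8\le1/2$. Every coordinate $i\ge1$ loses $s$ in total and becomes $Wu(i)$. Coordinate $0$ then equals $Wu(0)$. ∎

**Example 1.** For $d=2$ we take $\nu_1=\delta_{1/M}$ and $\nu_0=(2/M)\delta_{1/2}$. Two classes not joined by a link are then joined by a light type with vector $(e_i+e_j)/2$. We have $\sum w_\tau p_\tau(i)p_\tau(j)=1/(MW)$ for all $i\ne j$, so second moments do not show where the links are. Every type has weight at least $4/(7rM)$.

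Next we describe how to hide a system among the outcomes. Let $X$ be split into known groups. Each group has its own finite set of *labels* and a distribution on them. Every outcome $x$ independently receives a label $\sigma(x)$ from the distribution of its group.

Let $n_\ell$ be the expected number of outcomes with label $\ell$, and write the actual number as $(1+\zeta_\ell)n_\ell$. Put $\zeta=\max_\ell|\zeta_\ell|$, and call $\sigma$ *regular* if $\zeta\le n^{-1/3}$.

Let $\Pi$ be a distribution on $k$-tuples of labels, and let $b_\ell$ be the expected number of occurrences of $\ell$ in such a tuple. Call $\Pi$ *balanced* if $b_\ell/n_\ell$ is constant over the labels of each group. Put

$$K_\sigma(x_1,\dots,x_k)=\frac{\Pi(\sigma(x_1),\dots,\sigma(x_k))}{n_{\sigma(x_1)}\cdots n_{\sigma(x_k)}},\qquad Z_\sigma=\sum_{y\in X^k}K_\sigma(y).$$

Let $\mathsf P$ be the law of the following sample: draw $\sigma$ conditioned on being regular, and then draw $N$ independent tuples $y_1,\dots,y_N$ from $K_\sigma/Z_\sigma$. We compare $\mathsf P$ with the measure

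$$\mathsf Q(y_1,\dots,y_N)=\mathbb E_\sigma\prod_{j=1}^NK_\sigma(y_j),$$

in which $\sigma$ is not conditioned.

The *incidence multigraph* of a sample joins each observation to its $k$ entries. Call the sample *good* if this multigraph is a forest with at most $\ln n$ observations in each component.

**Lemma 2.** *Let $\Pi$ be balanced. Suppose that $n_\ell\ge\alpha n$ for all $\ell$, where $\alpha\ge n^{-1/10}$, and that $N\le\alpha^3n/(100k^2)$. Then the following hold.*

1) *For regular $\sigma$, the labels of an observation have a law $\Pi_\sigma\le e^{2k\zeta}\Pi$. Given these labels, its entries are independent and uniform among the outcomes with the respective labels.*

2) *$\|\mathsf P-\mathsf Q\|_1\le1/20$.*

3) *Under $\mathsf P$, the sample is good with probability at least $19/20$.*

**Proof.** 1) We have

$$Z_\sigma=\mathbb E_\Pi\prod_{j=1}^k(1+\zeta_{\ell_j}).$$

The sum $Y=\sum_j\zeta_{\ell_j}$ satisfies $|Y|\le k\zeta$. Its mean $\sum_\ell b_\ell\zeta_\ell$ is zero, because $\Pi$ is balanced and $\sum n_\ell\zeta_\ell=0$ within each group. Hoeffding's lemma gives

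$$Z_\sigma\le\mathbb E_\Pi e^Y\le e^{k^2\zeta^2/2}\quad\text{for every }\sigma.$$

Jensen's inequality and the bound $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ give

$$Z_\sigma\ge e^{-k\zeta^2}\quad\text{for regular }\sigma.$$

Since $\Pi_\sigma=\Pi\prod_j(1+\zeta_{\ell_j})/Z_\sigma$, the bound on $\Pi_\sigma$ follows. The conditional uniformity holds because $K_\sigma$ depends only on labels.

2) Put $\xi=Nk^2\zeta^2$ and $\pi=\Pr(\sigma\text{ is regular})$. The bounds on $Z_\sigma$ imply

$$\|\mathsf P-\mathsf Q\|_1\le\mathbb E\,\big|Z_\sigma^N-\mathbf 1_{\text{regular}}/\pi\big|\le\mathbb E(e^\xi-1)+2(1-\pi).$$

There are at most $1/\alpha$ labels, so Hoeffding's inequality gives

$$\Pr(\zeta\ge z)\le(2/\alpha)e^{-2\alpha^2nz^2}.$$

Thus $1-\pi=o(1)$ and $\Pr(\xi\ge z)\le(2/\alpha)e^{-200z/\alpha}$. Consequently,

$$\mathbb E(e^\xi-1)=\int_0^\infty e^z\Pr(\xi>z)\,dz\le2/199.$$

3) Condition on a regular $\sigma$ and on the labels of all $kN$ positions. The entries are now independent, and each is uniform on at least $\alpha n/2$ outcomes. So any acyclic family of $j$ equalities between positions holds with probability at most $(2/(\alpha n))^j$. Put $\lambda=2Nk^2/(\alpha n)\le1/50$.

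A cycle through $j\ge1$ observations is specified by these observations and by two distinct positions in each. The expected number of cycles is therefore at most $\sum_{j\ge1}\lambda^j\le1/49$.

Let $D=\lceil\ln n\rceil$. By Cayley's formula, the probability that some $D$ observations are connected is at most

$$\binom ND D^{D-2}\Big(\frac{2k^2}{\alpha n}\Big)^{D-1}\le Ne^D\lambda^{D-1}=o(1).\qquad∎$$

**Corollary 1.** *Suppose that two models on $X$, with the same $k$ and $N$, satisfy Lemma 2. If $\mathsf Q_0=\mathsf Q_1$ on good samples, then $d_{TV}(\mathsf P_0,\mathsf P_1)\le1/10$.*

**Proof.** Good samples contribute at most $2/20$ to $\|\mathsf P_0-\mathsf P_1\|_1$, and so do the remaining samples. ∎

**Proposition 2.** *There are $N$-close priors, one on flat and one on $g$-separated belief measures on $X$, in each of the following cases.*

*a) $r$ is an integer with $2\le r\le\ln n$, $\;g=c/r$, and $N\le cn/\big(r^7(\ln n)^{4/(r-1)}\big)$.*

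*b) $g=c/(\ln\ln n)^3$ and $N\le cn/(\ln\ln n)^9$. In this case all focal sets have at most two elements.*

**Proof.** In case a), take $d=\lfloor(\ln n)^{1/(r-1)}\rfloor+1$. In case b), take $r=\lceil\log_2\ln n\rceil+2$ and the systems of Example 1. In both cases $d^{r-1}>\ln n$ and $M=O(\ln^4n)$.

We may assume that $2(16r+1)$ divides $n$. Otherwise, carry out the construction on $n'=n-O(\ln n)$ outcomes, multiply all masses by $n'/n$, and give each remaining singleton mass $1/n$. This preserves bounds of the form $P\le e^\gamma U$ and multiplies the separation by at least $n'/n$. It cannot increase the distance between the laws of the samples.

*a)* Use two groups. The first has $nu(0)$ outcomes, all labeled $0$. In the second, labels are uniform on $\{1,\dots,2r\}$. Thus $n_i=nu(i)$. For each system, put $k=M$ and

$$\Pi(i_1,\dots,i_M)=\sum_\tau w_\tau\, p_\tau(i_1)\cdots p_\tau(i_M).$$

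For regular $\sigma$, let $E$ be the set of entries of a tuple drawn from $K_\sigma/Z_\sigma$. The random choice of $\sigma$ then defines a prior on belief measures.

By Proposition 1, $\Pi$ is balanced. Lemma 2 applies with $\alpha=1/(16r+1)$, because $M^2\le Cr^4(\ln n)^{4/(r-1)}$.

In a good sample, regard observations as type vertices and outcomes as class vertices, and mark the outcomes of the first group. Then $\mathsf Q$ is the product of $\hom(T,\Sigma)$ over the components $T$, times a factor that does not depend on the system. By Proposition 1 and Corollary 1, the two priors are $N$-close.

For $\Sigma_0$, let $A$ consist of the outcomes with labels in $J$. Part 1) of Lemma 2 gives $d_{TV}(\Pi_\sigma,\Pi)\le2M\zeta$. Therefore

$$\mu(A)-U(A)\ge\beta-u(J)-3M\zeta\ge1/(60r).$$

For $\Sigma_1$, generate a $\Pi$-tuple by first drawing its type, and select one of its positions as follows. If the type is not a link, select uniformly. For the $j$-th link, uniform selection yields class $j$ with probability $1/M$. Selecting class $j$ whenever it occurs yields it with probability $1-(1-1/M)^M>1/2$. A suitable mixture of these two rules yields it with probability $a_j$. The selected label then has law $u$.

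Averaging over the conditional law of the type gives a rule that uses only the labels. Apply it to the observed tuple. By part 1) of Lemma 2, the selected outcome has a law

$$P\le e^{2M\zeta}(1-\zeta)^{-1}U.$$

Since $P\in core(\mu)$ and $M\zeta=o(n^{-1/4})$, the measure $\mu$ is flat.

*b)* Split $X$ into $n/2$ *main* and $n/2$ *auxiliary* outcomes. Group and label the main outcomes as in a). Label each auxiliary outcome by a type drawn from $w$. Put $k=2$ and

$$\Pi(\tau,i)=w_\tau p_\tau(i).$$

This distribution is balanced. By Example 1, Lemma 2 applies with $\alpha=2/(7rM)\ge c/r^3$.

For an auxiliary outcome $a$ and a main outcome $x$, we have

$$K_\sigma(a,x)=\frac{2\,p_{\sigma(a)}(\sigma(x))}{n\,n_{\sigma(x)}}.$$

In a good sample, regard auxiliary outcomes as type vertices, main outcomes as class vertices, and observations as edges. Again $\mathsf Q$ is a product of terms $\hom(T,\Sigma)$, times a factor that does not depend on the system. Each tree has at most $\ln n$ type vertices, so Corollary 1 applies.

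With probability $(M+1)/(2M)$, let $E$ be a pair drawn from $K_\sigma/Z_\sigma$. Otherwise, let $E$ be a uniformly chosen main singleton. The singletons have the same law under both priors, so the priors are $N$-close.

For $\Sigma_0$, let $A$ consist of the main outcomes with labels in $J$ and the auxiliary outcomes whose types are supported in $J$. Up to an error $O(\zeta)$,

$$\mu(A)-U(A)=\frac{M+1}{2M}\beta+\frac{M-1}{2M}u(J)-\frac{\beta+u(J)}2=\frac{\beta-u(J)}{2M}.$$

Hence $\Delta(\mu)\ge c/r^3$.

For $\Sigma_1$, note that $p^*_\tau\le Mp_\tau$. From a pair with labels $(\tau,i)$, select the main outcome with probability $p^*_\tau(i)/((M+1)p_\tau(i))$, and otherwise select the auxiliary outcome.

If the labels of pairs had law $\Pi$, label $\tau$ would receive total mass $w_\tau/2$. Label $i$ would receive mass $u(i)/(2M)$ from the pairs. The singletons spread the remaining mass $(M-1)/(2M)$ uniformly over the main outcomes. By part 1) of Lemma 2, the actual selection therefore has a law $P\le e^{O(\zeta)}U$, and $\mu$ is flat. ∎

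## 4 Estimation of functionals of least favorable pairs

We use the standard reduction from estimation to testing. Suppose that two priors give sample laws within $1/5$ in total variation. Suppose also that the values of a functional under one prior exceed those under the other by at least $\gamma$. Comparing an estimator with a threshold in the middle of this gap gives a test, and the two error probabilities of any test sum to at least $4/5$. Hence, for some $\mu$, the estimator errs by at least $\gamma/2$ with probability at least $2/5$.

**Theorem 1.** *Let $n$ be large, and let $r$ be an integer with $2\le r\le\ln n$. Suppose that, for every belief measure $\mu$ on $X$, an estimator finds $q_\mu(1/2)$ within $c/r$ with probability at least $2/3$. Then*

$$N\ge\frac{c\,n}{r^7(\ln n)^{4/(r-1)}}.$$

*The same bound holds for estimating $\overline S(\mu)$ within $c/r^2$.*

**Proof.** For smaller $N$, take the priors of Proposition 2 a). By (1), they separate the values of $q_\mu(1/2)$ by a gap of order $1/r$, and those of $\overline S(\mu)$ by a gap of order $1/r^2$. Now apply the reduction above. ∎

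The conclusion extends to all the functionals that characterize least favorable pairs in [3, Theorem 1]. For $\Phi\in C^2[0,1]$ with $\Phi''>0$, put

$$H_\Phi(\mu)=\min_{P\in core(\mu)}\sum_{x\in X}\big(U(x)+P(x)\big)\,\Phi\Big(\frac{U(x)}{U(x)+P(x)}\Big).$$

**Corollary 2.** *Let $F(\mu)$ be $q_\mu(1/2)$, $\overline S(\mu)$ or $H_\Phi(\mu)$. For every $a>0$ there is $\varepsilon>0$ with the following property. For all large $n$, estimating $F(\mu)$ within $\varepsilon$ with probability $2/3$, uniformly over belief measures, requires at least $n/(\ln n)^a$ observations.*

**Proof.** Fix $r$ with $4/(r-1)<a$. The first two cases follow from Theorem 1.

For the third, expand $\Phi$ at $1/2$. The linear terms sum to zero. So the sum defining $H_\Phi$ exceeds $2\Phi(1/2)$ by $\sum_x(U(x)-P(x))^2/(U(x)+P(x))$, up to positive factors depending only on $\Phi$. This quantity lies between $2d_{TV}(P,U)^2$ and $2d_{TV}(P,U)$. Thus the priors of Proposition 2 a) separate the values of $H_\Phi$ by a gap independent of $n$. ∎

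**Theorem 2.** *Let $n$ be large and $N\ge n$. For every estimator $\widehat S$ there is a belief measure $\mu$ on $X$, with focal sets of at most two elements, such that*

$$\mathbb E\,|\widehat S-\overline S(\mu)|\ge\frac{c\,n}{N(\ln\ln n)^{15}}.$$

**Proof.** Fix an outcome $x_*$. Take the priors of Proposition 2 b) on the other $n-1$ outcomes, with sample size $N_0=\lfloor cn/(\ln\ln n)^9\rfloor$. By (1), they separate the values of $\overline S$ by $c/(\ln\ln n)^6$.

Put $\kappa=N_0/(10N)$. Keep each focal set with probability $\kappa$, and otherwise replace it by $\{x_*\}$. The new core consists of the measures $\kappa P+(1-\kappa)\delta_{x_*}$, where $P$ lies in the old core. So the new maximum entropy is $\kappa$ times the old one, plus a term depending only on $\kappa$. The gap becomes $c\kappa/(\ln\ln n)^6$.

By Markov's inequality, more than $N_0$ of the $N$ observations differ from $\{x_*\}$ with probability at most $1/10$. The two sample laws are therefore within $1/10+1/10$ in total variation, and the reduction above applies. ∎

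For comparison, let $\hat\mu(A)$ be the fraction of the observed sets that are contained in $A$. The algorithm of [3], applied to $U$ and $\hat\mu$, gives $q_{\hat\mu}$ and $\overline S(\hat\mu)$. The usual analysis of empirical estimates (see [11] for the entropy) carries over.

**Proposition 3.** *For every belief measure $\mu$ on $X$,*

$$\mathbb E\max_t|q_{\hat\mu}(t)-q_\mu(t)|\le\sqrt{\frac nN},\qquad \mathbb E\,|\overline S(\hat\mu)-\overline S(\mu)|\le\frac{2n}N+\frac{C\ln n}{\sqrt N}.$$

**Proof.** The first error is at most $\max_A|\hat\mu(A)-\mu(A)|$. By Hoeffding's lemma, the mean of this maximum is at most $\sqrt{\ln(2^{n+1})/(2N)}\le\sqrt{n/N}$.

Put $Y=\overline S(\mu)-\overline S(\hat\mu)$. The mean of the entropy maximizer for $\hat\mu$ lies in $core(\mu)$. Concavity of $S$ gives $\mathbb EY\ge0$, and hence $\mathbb E|Y|\le2\,\mathbb E\max(Y,0)$.

Let $P$ be the entropy maximizer for $\mu$. Apply a selection rule with law $P$ independently to each observation. The empirical law $\hat P$ of the selected outcomes lies in $core(\hat\mu)$, so

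$$Y\le S(P)-S(\hat P)=D_{KL}(\hat P,P)+\sum_x\big(\hat P(x)-P(x)\big)\ln P(x).$$

The divergence is bounded by the $\chi^2$ distance, whose mean is at most $n/N$. The last sum has mean zero and variance at most $\sum_xP(x)\ln^2P(x)/N\le C\ln^2n/N$. ∎

**Corollary 3.** *Let $n$ be large and $n\le N\le n^2/\ln^2n$. The minimax mean absolute error of estimating $\overline S$ lies between*

$$\frac{c\,n}{N(\ln\ln n)^{15}}\qquad\text{and}\qquad\frac{C\,n}{N},$$

*and $\overline S(\hat\mu)$ satisfies the upper bound. This holds both over all belief measures and over those whose focal sets have at most two elements.*

**Proof.** In this range $\ln n/\sqrt N\le n/N$. Combine Theorem 2 and Proposition 3. ∎

## 5 Concluding remarks

With $N=n$ precise observations, the entropy can be estimated with error $O(1/\ln n)$. If an observation may leave two outcomes possible, the worst-case error for the maximum entropy is at least $c/(\ln\ln n)^{15}$. Throughout the range of Corollary 3, no estimator improves on the empirical least favorable pair by more than a power of $\ln\ln n$. These statements are asymptotic, and we have not optimized the exponents.

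We have not proved an $\Omega(n)$ lower bound at a single fixed accuracy. In Corollary 2 the accuracy depends on $a$, and the focal sets used there grow with $n$. Whether $o(n)$ observations suffice at every fixed accuracy for arbitrary focal sets is left open, as is the exact doubly logarithmic factor in Corollary 3.
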